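# Band Control and Winding Down of Mutual Proportional Reinsurance without Ruin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a mutual insurer that calls funds from its members, pays them refunds, and adjusts a proportional reinsurance treaty continuously. Calls and refunds both carry fixed costs, and ruin is not allowed. Liu, Taksar and Yuan left the no-ruin problem open for large values of the fixed call cost $K^+$. We treat it in the Cramér–Lundberg model, for continuous claim distributions with finite mean. Below a threshold $\overline{K^+}$, a band policy $(0,A,B,b)$ is optimal whenever the claims have a nonincreasing density. This condition is exact: for every other such distribution, band control fails for some parameters below the threshold. At and above the threshold, for convex densities, the optimal policy has at most one refund band. Every other refund pays out the whole reserve and closes the business.

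For cheap reinsurance and unbounded claims $Y$, we also identify a range of call costs in which no band policy is optimal once the fixed refund cost is small. This range can be nonempty for exponential claims. Still for cheap reinsurance, and above the threshold, small positive reserves are worthless if and only if $\int_1^\infty s^{-2}\log\big(1/E(Y-s)^+\big)\,ds<\infty$. If this holds and the density is nonincreasing, the optimal policy almost surely stops underwriting in finite time, although the firm is never insolvent.

## 1 Introduction

A mutual insurer manages its reserve through calls, refunds and reinsurance. When calls and refunds have fixed costs $K^+$ and $K^-$, this is a two-sided impulse control problem coupled with a classical control. For diffusion reserves, problems of this kind are solved by band policies (e.g., Constantinides and Richard [5], Harrison *et al.* [8], Cadenillas *et al.* [4], Paulsen [14]; Luo and Taksar [13] treat calls alone).

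Liu, Taksar and Yuan [10] obtained a band policy $(0,A,B,b)$ for the mutual when $K^+$ is at most a threshold. Above the threshold they found that calls are never used, and they offered this as a reason why mutuals disappear. They closed by asking what is optimal above the threshold when ruin is forbidden, pointing to the Cramér–Lundberg analysis of Eisenberg and Schmidli [7].

The diffusion approximation conceals this question. When calls are not used, the retention in [10] is proportional to the reserve near zero. The reserve is then a geometric Brownian motion there and never reaches zero from a positive value, so forbidding ruin costs nothing. With unbounded claims, by contrast, every positive retention can produce a deficit. We therefore work in the Cramér–Lundberg model itself.

Less is known for reserves with jumps. With mandatory injections, no reinsurance and $K^+=0$, one dividend barrier or band is optimal for general claims (e.g., Avram *et al.* [2], Kulenko and Schmidli [9], Wang *et al.* [17]). The closest work to ours is Scheer and Schmidli [16], who allow $K^+>0$ but have no reinsurance and no fixed dividend cost. They show that capital is injected only at deficits, and they obtain a dividend policy that may have several bands. Azcue and Muler [3] likewise allow several bands under dynamic reinsurance. Aljaberi *et al.* [1] add injections at proportional cost and obtain explicit results for exponential claims and piecewise constant retentions. When bankruptcy is allowed and there is no reinsurance, log-convexity of the claim tail is the standard sufficient condition for a single barrier (Loeffen and Renaud [12], Loeffen and Palmowski [11]).

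In our problem the fixed call cost makes the value function jump at zero, so concavity is lost. The retention changes the sizes of the jumps, so scale functions are unavailable. We use instead a scaling inequality that compares every retention with full retention at a larger reserve. The results are as follows.

* Band control is optimal for all parameters with $K^+<\overline{K^+}$ if and only if the claims have a nonincreasing density (Theorems 3.1 and 4.2). Sufficiency covers cheap and non-cheap reinsurance.
* For $K^+\ge\overline{K^+}$ and a convex density, there is at most one refund band, and every other refund dissolves the mutual (Theorem 3.2). For cheap reinsurance the two kinds of refund can coexist, and band control can then fail, even with exponential claims (Theorem 4.3).
* For cheap reinsurance and $K^+>\overline{K^+}$, an integral test on the claim tail decides whether small reserves are abandoned (Theorem 3.3). If they are, and the density is nonincreasing, the mutual has an almost surely finite working life (Theorem 4.4).

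Voluntary liquidation regions are known in models with random profitability or regulatory termination (Reppen *et al.* [15], Xu *et al.* [18]). Here they arise from the fixed call cost in a stationary, profitable business.

Section 2 sets up the model and its quasi-variational inequalities (QVI). Section 3 constructs their solution and determines its shape on both sides of the threshold. Section 4 verifies the optimal control and shows when band control fails. Section 5 concludes.

## 2 The Model

### 2.1 Feasible Control

Claims $Y_1,Y_2,\dots$ arrive at the jump times $T_j$ of a Poisson process with intensity $\lambda$. They are independent copies of a variable $Y$, independent of the arrivals. Throughout, the distribution function $F$ of $Y$ is continuous, $F(0)=0$ and $EY<\infty$. We write
$$\bar F=1-F,\qquad \Theta(s)=E(Y-s)^+ .$$

At retention $u\in[0,1]$ the mutual pays the fraction $u$ of each claim and receives net premium at rate $p(u)$. We assume that $p$ is continuous and nonnegative, that $p(u)/u$ is nondecreasing, and that
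$$\mu=p_1-\lambda EY>0,\qquad\text{where } p_1=p(1).$$
Thus $p$ is nondecreasing and $p(u)\le p_1u$.

Reinsurance is called *cheap* if $p(u)=p_1u$, as in [10]. A reinsurer with a higher loading $\vartheta$ corresponds to $p(u)=\big(p_1-(1+\vartheta)(1-u)\lambda EY\big)^+$. The positive part expresses that the mutual can stop writing business at no charge.

A control $U=\{u,(\tau_i),(\xi_i)\}$ consists of a predictable retention process, stopping times $0\le\tau_1<\tau_2<\cdots$ (possibly finitely many), and nonzero $\mathcal F_{\tau_i}$-measurable amounts $\xi_i$. Positive amounts are calls and negative amounts are refunds. The reserve is
$$X_t=x+\int_0^tp(u_s)\,ds-\sum_{T_j\le t}u_{T_j}Y_j+\sum_{\tau_i\le t}\xi_i .$$
Fix a discount rate $r>0$ and put $q=\lambda+r$. A control is *admissible* if $X_t\ge0$ for all $t$ and $E\sum_ie^{-r\tau_i}(1+|\xi_i|)<\infty$. In particular, every deficit must be covered immediately.

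A *band policy* $(0,A,B,b)$, with $0\le A\le B<b$, raises the reserve to $A$ exactly when a claim makes it negative. It lowers the reserve to $B$ exactly when the reserve is at least $b$. We say that *band control is optimal* if one such policy, with suitable retention processes, is optimal from every initial reserve.

### 2.2 Cost Structure and Value Function

Let $K^+,K^->0$ and $c>1$. An intervention costs
$$g(\xi)=(K^++c\xi)1_{\xi>0}+(K^-+\xi)1_{\xi<0}.$$
We maximize the members' net gain
$$J(x;U)=-E\sum_ie^{-r\tau_i}g(\xi_i)$$
over admissible controls. This is the criterion of [10], with the sign reversed and all costs divided by the proportional refund factor.

### 2.3 Variational Inequalities for the Optimal Value Function

A function $W$ on $[0,\infty)$ with $W(x)-x$ bounded is always extended to deficits by
$$W(x)=\beta_W+cx\quad(x<0),\qquad \beta_W=\sup_{z\ge0}\,[W(z)-cz]-K^+ .\tag{2.1}$$
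For $x\ge0$ define
$$I_W(x,u)=\lambda EW(x-uY),\qquad \mathcal L^uW(x)=p(u)W'(x)+I_W(x,u)-\lambda W(x),$$
$$\mathcal MW(x)=\sup_{0\le z\le x}[W(z)+x-z]-K^- .$$
Derivatives at $0$ are right derivatives. In $\mathcal L^u$ we read $W'$ as $0$ where it does not exist.

**Definition 2.1.** The QVI of the problem are, for $0\le x<y$ and $u\in[0,1]$,
$$\mathcal L^uW(x)\le rW(x),\qquad W(x)\ge\mathcal MW(x),\tag{2.2}$$
$$W(y)-W(x)\le c(y-x)+K^+,\tag{2.3}$$
$$(W-\mathcal MW)(x)\,\sup_u(\mathcal L^uW-rW)(x)=0.\tag{2.4}$$
A *supersolution* is a nonnegative, locally Lipschitz function on $[0,\infty)$ that satisfies (2.2) and has $W(x)-x$ bounded.

## 3 Solution of the QVI

### 3.1 The HJB Equation in the Continuation Region

We construct the solution by optimizing up to the first claim, the standard device for piecewise deterministic processes (see Davis [6]). This subsection needs no assumption on the shape of $F$.

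**Proposition 3.1.** *There is a smallest supersolution $V$. It is nondecreasing on $\mathbb R$ and, for $0\le x<y$,*
$$(x-K^-)^+\le V(x)\le x+p_1/r,\qquad V(y)-V(x)\le c(y-x)+\lambda K^+/q.\tag{3.1}$$
*It is nonincreasing in $K^+$ and $K^-$, and continuous in $K^+$ uniformly in $x$.*

*Proof.* 1°. A *plan* from $x$ consists of a deterministic measurable retention $u_t$ and a locally finite sequence of refunds $\eta_i>0$ at times $t_1\le t_2\le\cdots$, such that
$$x_t=x+\int_0^tp(u_s)\,ds-\sum_{t_i\le t}\eta_i\ge0 .$$
Let $\mathcal TW(x)$ be the supremum over plans of
$$\int_0^\infty e^{-qt}I_W(x_t,u_t)\,dt+\sum_ie^{-qt_i}(\eta_i-K^-).$$
By (2.1),
$$\mathcal TW_1-\mathcal TW_2\le\frac\lambda q\sup_{x\ge0}(W_1-W_2)^+ .\tag{3.2}$$
If $W$ is locally Lipschitz, then for almost every $t$
$$\frac d{dt}\big[e^{-qt}W(x_t)\big]+e^{-qt}I_W(x_t,u_t)=e^{-qt}(\mathcal L^{u_t}W-rW)(x_t).\tag{3.3}$$
The convention on $W'$ is harmless, because $p(u_t)=0$ at almost every time that $x_t$ spends in a given null set. It follows that $\mathcal TW\le W$ for every supersolution. One supersolution is $x+p_1/r$.

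2°. Let $\mathcal K$ be the set of nondecreasing $W$ satisfying (2.3) and $(x-K^-)^+\le W\le x+p_1/r$. It is complete for the uniform distance. For $W\in\mathcal K$ we have $-K^+\le\beta_W\le W(0)$, so the extension is nondecreasing and satisfies (2.3) on all of $\mathbb R$.

We check that $\mathcal TW\in\mathcal K$. The upper bound follows from 1°. The lower bound follows by taking $u=0$, with or without an initial refund of everything. Monotonicity follows by using the same plan from a larger reserve.

For (2.3), take a plan from $y$ and imitate it from $x<y$ with the same retention. Let $\delta_t$ be the gap between the two paths, and reduce or omit each refund so as to close as much of the gap as possible. Put $Z=q\int_0^\infty e^{-qt}\delta_t\,dt\le y-x$. The loss on refunds is at most $y-x-Z$, and the loss on the integral is at most $cZ+\lambda K^+/q$. The total is at most $c(y-x)+\lambda K^+/q$.

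By (3.2), $\mathcal T$ has a fixed point $V\in\mathcal K$, and it satisfies (3.1).

3°. Write $I=I_V$ and $\beta=\beta_V$. For $x\ge0$ and $u>0$,
$$-\lambda\big[K^+\bar F(x/u)+cu\,\Theta(x/u)\big]\le I(x,u)\le\lambda V(x).\tag{3.4}$$
Concatenating plans gives $V\ge\mathcal MV$ and, along any path without refunds,
$$V(x)\ge\int_0^te^{-qs}I(x_s,u_s)\,ds+e^{-qt}V(x_t).\tag{3.5}$$
Taking $u=1$, and using (3.4) and monotonicity, shows that $V$ is locally Lipschitz on $[0,\infty)$. As $F$ is continuous, $I$ is continuous on $[0,\infty)\times(0,1]$.

Letting $t\downarrow0$ in (3.5) gives $\mathcal L^uV\le rV$ wherever $V'$ exists and $p(u)>0$. In the remaining cases the inequality follows from $I\le\lambda V$ and $V\ge0$. So $V$ is a supersolution.

4°. For any supersolution $W$ we have $V-W\le\mathcal TV-\mathcal TW$, so $V\le W$ by (3.2). A supersolution remains one when the fixed costs increase, which gives monotonicity in $K^\pm$. Finally, the solution for call cost $K^++\delta$, increased by $\lambda\delta/r$, is a supersolution for call cost $K^+$. This gives continuity. ∎

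Put
$$h(x)=V(x)-x,\qquad m(x)=\max_{0\le z\le x}h(z),\qquad \mu(u)=p(u)-\lambda uEY,$$
$$Q(x,u)=\mu(u)+\lambda E[h(x-uY)-h(x)]-rV(x),$$
$$\Phi(x)=\inf_{u:\,p(u)>0}\frac{qV(x)-I(x,u)}{p(u)}=1+\inf_{u:\,p(u)>0}\frac{-Q(x,u)}{p(u)} .$$
Then (2.2) says that $h\ge m-K^-$ and that, at every point of differentiability,
$$p(u)h'(x)+Q(x,u)\le0\quad\text{for all }u.\tag{3.6}$$
In particular $V'\le\Phi$. By (3.4),
$$rV/p_1\le\Phi\le\big[qV+\lambda(K^++cEY)\big]/p_1 .\tag{3.7}$$
The *refund region* and the *continuation region* are
$$\mathcal R=\{x\ge0:h(x)=m(x)-K^-\},\qquad \mathcal C=\{x\ge0:V(x)>0\}\setminus\mathcal R .$$

**Proposition 3.2.**

*(i) On $\{x\ge0:V(x)>0\}$ the function $\Phi$ is continuous and its infimum is attained. The largest minimizer $u^*(x)$ is Borel, and $p(u^*)$ is bounded away from zero on compact subsets.*

*(ii) On $\mathcal C$, $V$ is continuously differentiable and $V'=\Phi$. That is, (3.6) is an equality for $u=u^*(x)$.*

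*(iii) Every point of $\mathcal R$ is a local minimum of $h$. Hence $h'=0$ almost everywhere on $\mathcal R$.*

*(iv) If $y\ge0$, $V(y)>0$ and $\inf_{x\ge y}\Phi(x)>1$, then $[y,\infty)\subset\mathcal R$. In particular, $\mathcal R$ contains a half-line.*

*Proof.* 1°. We have $qV-I\ge rV$, and $\Phi$ is locally bounded. So the infimum can locally be restricted to a compact set $\{u:p(u)\ge p_0\}$ with $p_0>0$, on which the quotient is jointly continuous. The largest minimizer is upper semicontinuous. This proves (i).

2°. Let $[x,y]\subset\mathcal C$ and $\varepsilon=\min_{[x,y]}(V-\mathcal MV)>0$. Put $\Lambda(z,u)=(rV-\mathcal L^uV)(z)\ge0$. For a plan from $x$, let $\zeta\le\infty$ be the first time it refunds or reaches $y$. By (3.3), its value falls short of $V(x)$ by at least
$$\int_0^\zeta e^{-qt}\Lambda(x_t,u_t)\,dt+\varepsilon e^{-q\zeta}1_{\{\text{refund at }\zeta\}}.\tag{3.8}$$
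This tends to zero along a maximizing sequence of plans.

Let $C$ bound $V'$ on $[x,y]$. Then $\Lambda\ge rV(x)-Cp(u)$ and $\int_0^\zeta p(u_t)\,dt\le y-x$. Hence the time before $\zeta$ during which $\Lambda<rV(x)/2$ is at most $t_0=2C(y-x)/(rV(x))$. By (3.8), all sufficiently good plans therefore have $\zeta\le t_0+1$ and reach $y$ without a refund.

Since $\Lambda\ge p(u)(\Phi-V')$, for such plans (3.8) is at least $e^{-q(t_0+1)}\int_x^y(\Phi-V')\,dz$. Thus $V'=\Phi$ almost everywhere on $[x,y]$, and (ii) follows from the continuity of $\Phi$.

3°. Near a point of $\mathcal R$ the function $m$ is constant, and $h\ge m-K^-$. This gives (iii).

For (iv), suppose that some $x\ge y$ lies in $\mathcal C$. To the right of $x$, $h$ increases as long as we remain in $\mathcal C$, so $m-h$ never reaches $K^-$. Then $[x,\infty)\subset\mathcal C$ and $h$ is unbounded, contrary to (3.1). The last assertion follows from (3.7). ∎

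Where $V=0$, condition (2.4) holds with $u=0$. Thus $V$ solves the QVI.

### 3.2 The Shape of the Optimal Value Function

The following proposition is the main step. It shows that once $h$ stops rising at a positive record value, it never rises again.

**Proposition 3.3.** *Let $F$ have a nonincreasing density $f$. Let $B\ge0$ satisfy $h(B)=m(B)>0$, so that $B\in\mathcal C$, and let $h'(B)\le0$. Assume that either*

*(a) $h$ is nondecreasing on $[0,B]$, or*

*(b) $f$ is convex on $(0,\infty)$.*

*Then $h$ is nonincreasing on $[B,\infty)$.*

*Proof.* Define
$$\phi(z)=h(B)-h(z\wedge B),\qquad \psi(x,u)=\mu(u)-\lambda E\phi(x-uY)\quad(x\ge B),$$
and write $\psi_1=\psi(\cdot,1)$. For $z<0$ we have $\phi(z)=h(B)-\beta-(c-1)z$, and $\beta\le h(0)\le h(B)$. So $\phi\ge0$ on $\mathbb R$.

1°. *Scaling.* We claim that
$$\psi(\theta x,\theta u)\ge\theta\,\psi(x,u)\qquad(x\ge B,\ u>0,\ 1\le\theta\le1/u).\tag{3.9}$$
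Since $\mu(\theta u)\ge\theta\mu(u)$, it suffices to show that $E\phi(\theta Z)\le\theta E\phi(Z)$ for $Z=x-uY$.

On $\{Z<0\}$ we have $\phi(\theta Z)\le\theta\phi(Z)$ pointwise, because $h(B)-\beta\ge0$. On $[0,\infty)$ the function $\phi$ is nonnegative and vanishes beyond $B$. For $0<z<B$ the densities of $\theta Z$ and $Z$ satisfy
$$\frac1{\theta u}f\Big(\frac{x-z/\theta}u\Big)\le\frac1uf\Big(\frac{x-z}u\Big).$$
This proves (3.9).

2°. *The continuous function $\psi_1$ is concave on $[B,\infty)$.* In case (a), $h$ is nondecreasing on $(-\infty,B]$, including its jump at zero, and
$$E\phi(x-Y)=\int_{(-\infty,B]}\bar F(x-z)\,dh(z).$$
This is convex in $x$ because $\bar F$ is convex on $[0,\infty)$. In case (b), use $E\phi(x-Y)=\int_{-\infty}^B\phi(z)f(x-z)\,dz$ and $\phi\ge0$.

3°. Let $u_B=u^*(B)$ and $s_0=B/u_B$. Since $h'(B)\le0$, we have $Q(B,u_B)\ge0$, that is, $\psi(B,u_B)\ge r(B+h(B))$. By (3.9),
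$$\psi(\theta B,\theta u_B)\ge r(\theta B+h(B))\qquad(1\le\theta\le1/u_B).$$
In particular $\psi_1(s_0)-rs_0\ge rh(B)$.

The concave function $\psi_1(x)-rx$ tends to $-\infty$, since $\psi_1\le\mu$. Let $s_1$ maximize it over $[s_0,\infty)$. It is nondecreasing on $[s_0,s_1]$, and so
$$\text{for each }x\in[B,s_1]\text{ there is }u\ge u_B\text{ with }\psi(x,u)\ge r(x+h(B)).\tag{3.10}$$

With right derivatives, $\psi_1(s)-s\psi_1'(s)$ is nondecreasing, and at $s_1$ it is at least $\psi_1(s_1)-rs_1>0$. Hence $\psi_1(s)/s$ decreases on $(s_1,\infty)$. By (3.9), $\psi(x,u)\le u\psi_1(x/u)\le\psi_1(x)$ for $x>s_1$. Therefore
$$\psi(x,u)-rx\le\psi_1(y)-ry\qquad(x>y\ge s_1,\ 0<u\le1).\tag{3.11}$$

4°. *The function $h$ is nonincreasing on $[B,s_1]$.* Put $\Delta(z)=h(z\vee B)-h(B)$, so that $h=h(B)-\phi+\Delta$. For $x\ge B$,
$$Q(x,u)=\psi(x,u)-r(x+h(B))-\lambda E[\Delta(x)-\Delta(x-uY)]-r\Delta(x).$$
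Take $u$ from (3.10) and apply (3.6). For almost every $x\in[B,s_1]$ we get
$$p(u_B)\,h'(x)^+\le q\int_B^xh'(z)^+\,dz .$$
Gronwall's inequality gives $h'\le0$ almost everywhere on this interval.

5°. Let $y\ge s_1$ be the supremum of those $z$ for which $h$ is nonincreasing on $[B,z]$, and suppose that $y<\infty$. There are points $x_n\downarrow y$ with $h'(x_n)>0$. By (3.6) and continuity, $Q(y,1)\le0$.

Put
$$\chi(z)=h((z\vee B)\wedge y)-h(y),\qquad \hat\Delta(z)=h(z\vee y)-h(y).$$
Then $\chi$ is nonincreasing and $h=h(y)-\phi+\chi+\hat\Delta$. For $x\ge y$,
$$Q(x,u)=\big\{\psi(x,u)+\lambda E\chi(x-uY)-r(x+h(y))\big\}-\lambda E[\hat\Delta(x)-\hat\Delta(x-uY)]-r\hat\Delta(x).$$
For $x>y$, the expression in braces is at most $Q(y,1)\le0$, by (3.11) and $x-uY\ge y-Y$. So at points $x>y$ of $\mathcal C$,
$$p(u^*(x))\,h'(x)^-\le q\int_y^xh'(z)^-\,dz .$$
The same holds almost everywhere on $\mathcal R$, where $h'=0$, and $[y,\infty)\subset\mathcal C\cup\mathcal R$. By Proposition 3.2(i) and Gronwall's inequality, $h$ is nondecreasing on $[y,\infty)$.

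Every large $x$ lies in $\mathcal R$. For such $x$ we have $m(x)=\max\{h(B),h(x)\}$ and $h(x)=m(x)-K^-$. Thus $h(x)=h(B)-K^-\le h(y)$. So $h$ is constant on $[y,\infty)$, contrary to the definition of $y$. ∎

Keeping all other parameters fixed, define
$$\overline{K^+}=\sup\{K^+>0:V(0)>0\}\in[0,\infty],\qquad\sup\emptyset=0 .$$
By Proposition 3.1, $V(0)>0$ if and only if $K^+<\overline{K^+}$. As in [10], the threshold decides whether a mutual with no reserve has any value.

For unbounded claims we can locate it. Put
$$\Gamma(s)=\mu-rs-(c-1)\lambda\Theta(s),\qquad K_0=\sup_{K^->0}\overline{K^+},\qquad K_1=\sup_{s\ge0}\frac{\Gamma(s)^+}{\lambda\bar F(s)}<\infty .$$
By monotonicity, $\overline{K^+}\uparrow K_0$ as $K^-\downarrow0$.

**Proposition 3.4.** *Let $Y$ be unbounded. Then $\Gamma(0)^+/\lambda\le K_0\le K_1$, and $V(x)\le x$ when $K^+\ge K_1$. Moreover, $K_0<K_1$ if and only if $\Gamma(0)^+/\lambda<K_1$.*

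*Proof.* 1°. Start from $0$, take $u=1$, and refund everything each time the level $y$ is reached. By (3.4),
$$V(0)\ge\frac{y-K^-}{e^{qy/p_1}-1}-\frac{\lambda(K^++cEY)}q .$$
As $K^-\downarrow0$ and then $y\downarrow0$, the right side tends to $(\Gamma(0)-\lambda K^+)/q$. This gives the lower bound.

For $W(x)=x$ and $u>0$,
$$\mathcal L^uW(x)-rW(x)\le Q_0(x,u):=u\Gamma(x/u)-\lambda K^+\bar F(x/u)\le\lambda(K_1-K^+)^+ .$$
So $W$ is a supersolution when $K^+\ge K_1$. This gives $V\le x$ and the upper bound.

2°. It remains to show that $\Gamma(0)^+/\lambda<K_1$ implies $K_0<K_1$. Fix $K'$ strictly between $\Gamma(0)^+/\lambda$ and $K_1$. There are $\eta,\ell>0$ such that
$$Q_0(x,u)\le-\eta u\qquad(x\le2\ell,\ K^+\ge K').$$
Indeed, with $s=x/u$ we have $Q_0/u=\Gamma(s)-\lambda K^+\bar F(s)/u$. This is uniformly negative for small $s$ and for large $s$. For $s$ in the remaining compact subinterval of $(0,\infty)$, it is uniformly negative once $\ell$ is small, because $u\le2\ell/s$.

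Let $\varepsilon=\min\{c-1,\eta/p_1\}$, $w(x)=\varepsilon\min\{(x-\ell)^+,\ell\}$ and $W=x+w$. Then $\beta_W=-K^+$, $W\ge\mathcal MW$, and
$$\mathcal L^uW-rW\le p_1u\varepsilon1_{x\le2\ell}+Q_0-rw .$$
Choose $K^+\in[K',K_1)$ with $\lambda(K_1-K^+)\le r\varepsilon\ell$. Then $W$ is a supersolution for every $K^-$. Hence $V(0)=0$ for every $K^-$, and $K_0\le K^+<K_1$. ∎

For exponential claims with mean one and $\mu>r$, the ratio $\Gamma/\bar F$ has its strict maximum at $s=\mu/r-1$, and
$$K_1=\Big(\frac r\lambda e^{\mu/r-1}-(c-1)\Big)^+ .\tag{3.12}$$
In this case $K_0<K_1$ whenever $K_1>0$.

#### 3.2.1 The case of $K^+<\overline{K^+}$

**Theorem 3.1.** *Let $F$ have a nonincreasing density and let $K^+<\overline{K^+}$. There are $0\le B<b<\infty$ such that $h'>0$ on $[0,B)$, $h$ is nonincreasing on $[B,\infty)$, and*
$$\mathcal C=[0,b),\qquad\mathcal R=[b,\infty).$$

*Proof.* Let $b=\min\mathcal R>0$. Since $V(0)>0$, we have $[0,b)\subset\mathcal C$. As $h(b)<m(b)$, there is a first point $B\in[0,b)$ with $h'(B)\le0$. Proposition 3.3(a) applies at $B$. For $x\ge b$ it gives
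$$h(B)-K^-\le h(x)\le h(b)=h(B)-K^- ,$$
so $x\in\mathcal R$. ∎

#### 3.2.2 The case of $K^+\ge\overline{K^+}$

Now $V(0)=0$. Define the *dissolution set*
$$\mathcal D=\{x\in\mathcal R:m(x)=0\}.$$
On it $V(x)=x-K^-$, which is the value of refunding everything and closing. The maximum of $h$ on $[0,\infty)$ exists, because $h$ is eventually constant.

**Theorem 3.2.** *Let $F$ have a density that is convex on $(0,\infty)$, and let $K^+\ge\overline{K^+}$. If $\max h=0$, then $\mathcal R=\mathcal D$. Otherwise there are $0\le x_+<B<b<\infty$ such that $h\le0$ on $[0,x_+]$, $h'>0$ on $(x_+,B)$, $h$ is nonincreasing on $[B,\infty)$, and*
$$\mathcal R=\mathcal D\cup[b,\infty),\qquad\mathcal D\subset(0,x_+).$$

*Proof.* The first case is immediate. In the second, let $B>0$ be the smallest maximizer of $h$. Then $B\in\mathcal C$ and $h'(B)=0$. A convex density on $(0,\infty)$ is nonincreasing, so Proposition 3.3(b) shows that $h$ is nonincreasing on $[B,\infty)$. Hence $\mathcal R\cap[B,\infty)$ is a half-line $[b,\infty)$.

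If $z<B$ and $h(z)=m(z)>0$, then $h'(z)>0$, since otherwise the same proposition would give $h(B)\le h(z)$. Now let $x<B$ with $h(x)>0$, and let $z$ maximize $h$ on $[0,x]$. Then $h'(z)>0$, which forces $z=x$.

Thus $h=m$ and $h'>0$ on $\{0\le x<B:h(x)>0\}$. This set is therefore an interval $(x_+,B)$, and the assertions follow. ∎

The hypothesis covers exponential and Pareto (Lomax) claims, gamma and Weibull claims with shape at most one, and their mixtures with finite mean.

By (3.1), the zero set of $V$ in $[0,\infty)$ is an interval $[0,d]$ with $0\le d\le K^-$. We next determine when $d>0$.

**Theorem 3.3.** *Let reinsurance be cheap and let $K^+>\overline{K^+}$. Then $d>0$ if and only if*
$$\int_1^\infty\frac{\log(1/\Theta(s))}{s^2}\,ds<\infty,\tag{H}$$
*where $\log(1/0)=\infty$.*

Condition (H) holds for Pareto and lognormal claims, and for Weibull claims with shape less than one. It fails for exponential, gamma and bounded claims. The proof uses the following proposition, which is needed again in Section 4.

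**Proposition 3.5.** *Let reinsurance be cheap and $Y$ unbounded. Fix $0<K'<K^+$, $\varepsilon\in(0,1]$ and $\eta>0$. There is $x_0\in(0,\varepsilon/2)$, independent of $K^-$, with the following property. If $K'>\overline{K^+}$, then $V'(z)=\Phi(z)$ and $V(z)\ge\eta z$ cannot both hold for all $z\in[x_0,\varepsilon]$.*

*Proof.* Let $\tilde V$ be the solution for call cost $K'$, so that $\tilde V(0)=0$. By (3.1) and (3.7), there is a constant $C_0$, independent of $K^-$, with $\Phi(z)\le C_0$ and $\tilde V(z)\le C_0z$ on $[0,1]$.

Suppose both relations hold on $[x_0,\varepsilon]$. Since $p_1u^*\Phi\ge rV$, on this interval
$$z/u^*(z)\le S:=C_0p_1/(r\eta).$$
Follow the retention $u^*$ from $x_0$ to $\varepsilon$. The path is the inverse of $z\mapsto\int_{x_0}^zdy/p(u^*(y))$, and it takes time at least $\varepsilon/(2p_1)$. Along it, (3.5) is an equality for $V$, by (3.3).

We have $\tilde V\ge V$ on $[0,\infty)$ and $\tilde V\ge V+K^+-K'$ on $(-\infty,0)$. Applying (3.5) to $\tilde V$ along the same path gives
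$$C_0x_0\ge\tilde V(x_0)\ge\frac\lambda q(K^+-K')\,\bar F(S)\big(1-e^{-q\varepsilon/(2p_1)}\big).$$
The right side is positive and depends on neither $x_0$ nor $K^-$. So the inequality fails for small $x_0$. ∎

*Proof of Theorem 3.3.* We reduce both directions to Osgood's test for whether the solution of a differential inequality can leave zero. For $0<v<EY$, define $\sigma(v)$ by $\Theta(\sigma(v))=v$. Fix $v_0\in(0,EY)$. By Fubini's theorem,
$$\int_0^{v_0}\frac{dv}{v\sigma(v)}=\int_{\sigma(v_0)}^\infty\frac{\log(v_0/\Theta(s))}{s^2}\,ds .$$
So (H) is equivalent to $\int_{0+}dv/(v\sigma(v))<\infty$.

1°. Suppose that $d>0$. For $x>d$ with $v=V(x)\le v_0$, take $u=\min\{1,d/(2\sigma(v))\}$. Then $x/u\ge2\sigma(v)$ and $1/u\le C\sigma(v)$, with $C$ independent of $x$. Also
$$\Theta(x/u)\le v,\qquad\bar F(x/u)\le\bar F(2\sigma(v))\le v/\sigma(v_0).$$
By (3.4) and $V'\le\Phi$, we obtain $V'\le C'V\sigma(V)$ almost everywhere just to the right of $d$. Hence
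$$\int_0^{V(x)}\frac{dv}{v\sigma(v)}\le C'(x-d),$$
and (H) holds.

2°. Suppose that (H) holds and $d=0$. Then $Y$ is unbounded. Since $V$ is nondecreasing, $\mathcal R\subset[K^-,\infty)$, and so $(0,K^-)\subset\mathcal C$.

On this interval put $\rho(x)=V(x)/x$ and $s=x/u^*(x)$. As $\beta\le V(0)=0$, we have $V(x)-V(x-uY)\ge c(uY-x)^+$. Therefore
$$p_1V'(x)=p_1\Phi(x)\ge rs\rho(x)+\lambda c\,\Theta(s).$$
For small $\rho$, consider separately $s\ge\sigma(\sqrt\rho)$ and $s<\sigma(\sqrt\rho)$. This gives
$$V'\ge\omega(\rho),\qquad\omega(\rho)=p_1^{-1}\min\big\{r\rho\,\sigma(\sqrt\rho),\ \lambda\sqrt\rho\big\}.$$
By (H), $\int_{0+}d\rho/\omega(\rho)<\infty$. Moreover, $\omega(\rho)/\rho\to\infty$ as $\rho\downarrow0$. Choose $\eta>0$ with $\omega(\rho)\ge2\rho$ on $(0,\eta]$. Then
$$x\rho'=V'-\rho\ge\omega(\rho)/2\qquad\text{wherever }\rho\le\eta .$$

If $\rho(x_1)\le\eta$ for some $x_1\in(0,K^-)$, then $\rho\le\eta$ on all of $(0,x_1]$. It would follow that
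$$\int_0^\eta\frac{d\rho}{\omega(\rho)}\ge\int_0^{x_1}\frac{dx}{2x}=\infty ,$$
which is false. Hence $V(x)>\eta x$ and $V'=\Phi$ throughout $(0,K^-)$. This contradicts Proposition 3.5 with $K'\in(\overline{K^+},K^+)$ and $\varepsilon<\min\{1,K^-\}$. ∎

## 4 Verification Theorem and the Optimal Control

Let $A$ be the smallest maximizer of $V(z)-cz$ on $[0,\infty)$. Define $U^*$ by the following rules.

* At a deficit, call funds up to $A$.
* At $x\in\mathcal R$, refund down to the smallest maximizer of $h$ on $[0,x]$.
* In $\mathcal C$, use the retention $u^*(X_{t-})$.
* At the remaining points, where $V=0$, use $u=0$ forever.

No target of an intervention lies in $\mathcal R$. For refunds this holds because $h=m$ at the target. For calls it holds because $c>1$ gives $h(A)=m(A)$. Between claims, the path from $x\in\mathcal C$ is the inverse of $z\mapsto\int_x^zdy/p(u^*(y))$ until it reaches $\mathcal R$. It is well defined by Proposition 3.2(i).

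Calls occur only at claim times and have size at most $A+Y_j$. Each refund is at least $K^-$, since $V$ is nondecreasing. Discounted refunds are at most $x+p_1/r$ plus discounted calls. Hence $U^*$ is admissible. Its reserve is bounded, by Proposition 3.2(iv).

**Theorem 4.1 (Verification).** *For every $x\ge0$,*
$$V(x)=J(x;U^*)=\sup_UJ(x;U).$$
*If band control with upper level $b$ is optimal, then*
$$[b,\infty)\subset\mathcal R\qquad\text{and}\qquad V'=\Phi\ \text{ on }\{0<x<b:V(x)>0\}.\tag{4.1}$$

*Proof.* 1°. The function $V$ is Lipschitz on $[0,\infty)$, and a claim changes it by at most $K^++cY$. For admissible $U$, the chain rule and compensation of the claims give
$$\begin{aligned}E\,e^{-rt}V(X_t)-E\sum_{\tau_i\le t}e^{-r\tau_i}g(\xi_i)-V(x)&=E\int_0^te^{-rs}(\mathcal L^{u_s}V-rV)(X_s)\,ds\\&\quad+E\sum_{\tau_i\le t}e^{-r\tau_i}\big[V(X_{\tau_i})-V(X_{\tau_i}-\xi_i)-g(\xi_i)\big].\end{aligned}$$
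By (2.1)–(2.3), the integrand and all summands on the right are nonpositive. Since $V(X_t)\ge0$, letting $t\to\infty$ gives $J(x;U)\le V(x)$. For $U^*$ the right side vanishes and $X$ is bounded, so equality holds.

2°. For any optimal control, the summands on the right vanish almost surely, and so does the integrand for almost every $s$. An optimal band policy refunds immediately from each $x\ge b$, so $[b,\infty)\subset\mathcal R$.

Start it instead from $x<b$ with $V(x)>0$. Until the first claim or refund, for almost every $t$,
$$p(u_t)V'(X_t)=qV(X_t)-I(X_t,u_t)\ge rV(x).$$
The speed $p(u_t)$ is thus bounded below, and with positive probability the reserve crosses $(x,b)$ before any claim. Along this Lipschitz path $V'(X_t)\ge\Phi(X_t)$ for almost every $t$. Hence $V'=\Phi$ almost everywhere on $(x,b)$, and everywhere by continuity of $\Phi$. ∎

**Remark 4.1.** In the setting of Theorem 3.2, $U^*$ answers the no-ruin question above the threshold. It writes no business on $[0,d]$, and it pays out everything and closes on $\mathcal D$. If $\max h>0$, it acts as the band policy $(0,A,B,b)$ elsewhere. If $\max h=0$, as happens for unbounded claims when $K^+\ge K_1$, its only refund is a final one.

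Below the threshold we have an exact criterion.

**Theorem 4.2.** *Let $F$ be a continuous claim distribution with finite mean. Band control is optimal for all $\lambda,p(\cdot),r,c,K^\pm$ satisfying the assumptions of Section 2 and $K^+<\overline{K^+}$ if and only if $F$ has a nonincreasing density. If it does not, there is a counterexample with cheap reinsurance.*

*Proof.* 1°. If the density is nonincreasing, Theorem 3.1 shows that $U^*$ is the band policy $(0,A,B,b)$. Here $A\le B$, because $B$ maximizes $h$ and $c>1$.

2°. Otherwise $\bar F$ is not convex. Its greatest convex minorant on $[0,\infty)$ then lies strictly below it at some point $x_2$. The minorant is affine on an interval $[x_1,x_3]$ with $x_1<x_2<x_3$, and touches $\bar F$ at both ends. The interval is bounded and the slope is negative, because $\bar F$ decreases to zero. Call the slope $-1/\kappa_0$.

Put
$$G_\kappa(x)=x+\kappa\bar F(x),\qquad e_\kappa(x)=G_\kappa(x)-\min\{G_\kappa(x_1),G_\kappa(x_3)\}.$$
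The points $x_1$ and $x_3$ minimize $G_{\kappa_0}$, and $x_2$ does not. Also $G_\kappa/\kappa=G_{\kappa_0}/\kappa_0+(1/\kappa-1/\kappa_0)x$. So there are $0<\kappa_1<\kappa_0<\kappa_2$ and $\eta>0$ with
$$e_\kappa(x_2)\ge2\eta\ \ (\kappa_1\le\kappa\le\kappa_2),\qquad e_{\kappa_1}\ge2\eta\text{ on }[x_2,\infty),\qquad e_{\kappa_2}\ge2\eta\text{ on }[0,x_2].\tag{4.2}$$

3°. Take $r=1$, any $c>1$, $p(u)=p_1u$ and $K^+=\kappa/\lambda$. We choose $p_1$, $\lambda$ and $K^-$ so that, for all $\kappa\in[\kappa_1,\kappa_2]$,
$$V(0)>0,\qquad\Phi(x)\ge1+\eta/p_1\ \text{ whenever }e_\kappa(x)\ge2\eta.\tag{4.3}$$

For $y\in\{x_1,x_3\}$, consider the plan from $0$ that takes $u=1$ and refunds $\delta$ whenever the reserve reaches $y+\delta$. Its discounted refunds equal $\int_0^\infty e^{-qt}(p_1-qx_t)\,dt$. By (3.4),
$$V(0)\ge p_1-G_\kappa(y)-\kappa y/p_1-\delta-o(1)$$
as $\lambda,K^-\to0$ with $p_1$ and $\delta$ fixed, uniformly in $\kappa$. Take $p_1$ large, then $\delta$ small, and then $\lambda$ and $K^-$ small. Since $h\ge h(0)-K^-$, we can arrange that $\mu>0$, $\lambda p_1\le\eta/3$, and
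$$h\ge p_1-\min\{G_\kappa(x_1),G_\kappa(x_3)\}-\eta/3>0\quad\text{on }[0,\infty).$$
The function $t\mapsto\bar F(e^t)$ is uniformly continuous. So a large $p_1$ also ensures
$$\kappa_2\big[\bar F(x)-\bar F(x/u)\big]\le(1-u)p_1+\eta/3\qquad(x\ge0,\ 0<u\le1).$$
By (3.1), $h\le p_1$ on $[0,\infty)$ and $h\le p_1-K^+$ on $(-\infty,0)$. Combining these estimates,
$$Q(x,u)\le up_1+\lambda p_1-\kappa\bar F(x/u)-x-h(x)\le\eta-e_\kappa(x).$$
This proves (4.3).

4°. Consider two subsets of $[\kappa_1,\kappa_2]$:
$$\mathcal A_1=\{\kappa:x_2\in\mathcal R\},\qquad\mathcal A_2=\{\kappa:V'=\Phi\text{ on }(0,x_2)\}.$$
Both are closed, because $V$ and $\Phi$ depend continuously on $\kappa$, uniformly on $[0,x_2]$. For $\Phi$ this follows from Proposition 3.1 and the restriction to $\{p(u)\ge p_0\}$ used in Proposition 3.2(i).

They are disjoint. For $\kappa\in\mathcal A_2$, (4.2) and (4.3) show that $h$ has a positive left derivative at $x_2$, so $x_2$ is not a local minimum.

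Both are nonempty. Proposition 3.2(iv) gives $\kappa_1\in\mathcal A_1$. For $\kappa=\kappa_2$, the function $h$ increases on $[0,x_2\wedge\min\mathcal R]$. Hence $\min\mathcal R>x_2$ and $\kappa_2\in\mathcal A_2$.

As an interval is connected, some $\kappa$ belongs to neither set. For it, (4.1) excludes both $b\le x_2$ and $b>x_2$. So band control is not optimal, although $V(0)>0$. ∎

Above the threshold, a convex density does not guarantee band control.

**Theorem 4.3.** *Let reinsurance be cheap, $Y$ unbounded, and $K_0<K^+<K_1$. For all sufficiently small $K^-$, we have $\max h>0$ and band control is not optimal. If the density is convex, then $\mathcal D\ne\emptyset$ for these $K^-$.*

*Proof.* 1°. Since $K^+<K_1$, there are $\eta>0$ and a nondegenerate interval on which $\Gamma-\lambda K^+\bar F\ge\eta$. Suppose that $-K^-\le h\le0$ on $[0,\infty)$. As $\beta\ge-K^+$,
$$Q(x,1)\ge\Gamma(x)-\lambda K^+\bar F(x)-\lambda K^- .$$
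By (3.6), $p_1h'\le-\eta+\lambda K^-$ almost everywhere on the interval. For small $K^-$ this makes $h$ fall by more than $K^-$, which is impossible. By monotonicity in $K^-$, there is therefore $\eta_0>0$ with $\max h\ge\eta_0$ for all small $K^-$.

2°. Since $K^+>K_0$, we have $V(0)=0$. By (3.7), $h(x)\le C_0x$ on $[0,1]$, with $C_0$ independent of $K^-$. So every maximizer of $h$ exceeds $\varepsilon=\frac12\min\{1,\eta_0/C_0\}$. Maximizers are not in $\mathcal R$, so an optimal band policy would have $b>\varepsilon$.

Take $x_0$ from Proposition 3.5, with $\eta=1/2$ and $K'\in(K_0,K^+)$. If $2K^-\le x_0$, then $V(z)\ge z/2$ on $[x_0,\varepsilon]$, and (4.1) would give $V'=\Phi$ there. This contradicts that proposition.

Finally, if the density is convex and $\mathcal D=\emptyset$, Theorem 3.2 makes $U^*$ a band policy, which has just been excluded. ∎

Proposition 3.4 says exactly when this range of $K^+$ is nonempty, and (3.12) gives exponential examples. Our last result concerns the working life of the mutual. For $K^+<\overline{K^+}$, the retention under $U^*$ is bounded away from zero forever.

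**Theorem 4.4.** *Let reinsurance be cheap and $K^+>\overline{K^+}$. Let $F$ have a nonincreasing density $f$ and satisfy (H). Under $U^*$, from any initial reserve, the reserve almost surely enters $[0,d]$ in finite time, and no business is written afterwards.*

*Proof.* We have $d>0$ by Theorem 3.3, and $f>0$ on $(0,\infty)$.

1°. Put $j(k)=E[-\log(1-kY);\,kY<1]$. Splitting at $kY=1/2$ gives
$$j(k)\le E[-\log(1-kY);\,kY\le1/2]+f(1/(2k))/k .$$
Monotonicity of $f$ and $EY<\infty$ give $sf(s)\le1$ and $s^2f(s)\to0$ as $s\to\infty$. Hence $j\le3$ and $\limsup_{k\downarrow0}j(k)/k\le EY$.

Choose $k_0>0$ with $\lambda j(k)\le p_1k$ for $k\le k_0$. Then choose $\varepsilon\in(0,1)$ such that $\bar F(1/k_0)\log(1/\varepsilon)\ge3$ and $h<0$ on $(0,d+\varepsilon]$.

2°. Let $\bar x$ bound the reserve. For each $\delta>0$, the retention $u^*$ is at least some $u_0>0$ on $[d+\delta,\bar x]$. A claim arriving there leaves the reserve in $(0,d)$ with probability at least $d\,f(\bar x/u_0)>0$.

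3°. Start in $(d,d+\varepsilon)$. Let $\zeta$ be the first time of an intervention or of an exit from this interval. Put $Z=X-d$ and $k=u^*(X)/Z$. Before $\zeta$, the nonnegative process $\log(1/Z_t)1_{t<\zeta}$ has drift at most
$$-p_1k+\lambda j(k)-\lambda\bar F(1/k)\log(1/Z).$$
By 1° this is nonpositive, both for $k\le k_0$ and for $k>k_0$. The process is thus a nonnegative local supermartingale, and its paths are almost surely bounded. On $\{\zeta=\infty\}$ we therefore have $\inf_tZ_t>0$. By 2°, this event has probability zero.

4°. Every target of an intervention has $h\ge0$, so it is either $0$ or larger than $d+\varepsilon$. By 3°, a path that never enters $[0,d]$ therefore returns to $[d+\varepsilon,\infty)$ after every departure from it, and stays there at least until the next claim. Infinitely many claims then arrive in that set. By 2°, such paths have probability zero. ∎

## 5 Conclusions

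For cheap and non-cheap proportional reinsurance, the band policy of the diffusion theory remains optimal in the Cramér–Lundberg model without ruin when $K^+<\overline{K^+}$ and the claim density is nonincreasing. No weaker condition on a continuous claim distribution guarantees this for all parameters.

Above the threshold the jump model has two features that the diffusion model lacks. With cheap reinsurance, a mutual can be worth operating at a large reserve and yet worth dissolving at a smaller one. With a heavy tail in the sense of (H), it also abandons reserves too small to refund. Both are ways for a solvent mutual to disappear by choice.

Several points remain open. We have not shown that $\mathcal D$ is an interval, nor whether convexity of the density in Theorem 3.2 can be weakened to monotonicity. We give explicit bounds for the threshold but no closed form. Reserves with a Brownian component or infinitely many small claims are not covered.
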